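# Infinite GMRES in Many Parameters: Dimension-Independent Convergence Across Resonances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend infinite GMRES to analytic systems $A(s)x(s)=z$ with finitely or countably many parameters. The method factors $A(0)$ once and, in its basic form, performs one solve for each of $N$ multi-indices. We assume that the Taylor coefficients of $A$ are summable in a norm adapted to the unit ball, and that $A$ has a right inverse in this norm modulo finitely many fixed directions. The second condition always holds for matrices. At every point of the open ball where $A(s)$ is invertible, we prove that the minimized residual lies between two multiples of an explicit tail sum. The factors are independent of the index set and the number of parameters, and singular hypersurfaces may cross the parameter domain. The resulting convergence exponents are optimal for this class among approximations from subspaces of the same dimension. For a Helmholtz problem with infinitely many coefficient functions whose norms are $p$-summable, $0<p<1$, the error is $\mathcal O(N^{1-1/p})$ at every nonresonant parameter, with no smallness assumption. We also prove backward stability with respect to inexact solves when the remaining operations are exact.

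## 1. Introduction

We study the family of linear systems

$$
A(s)x(s)=z,\qquad s=(s_1,s_2,\ldots),
$$

with $d$ parameters, $1\le d\le\infty$. The matrix or bounded operator $A(s)$ is analytic in $s$, and $A(0)$ is invertible. A typical example is a wave problem whose frequency and material coefficients both vary. We call $s$ a *resonance* if $A(s)$ is not invertible. The aim is to solve the whole family from one factorization, even when resonances cross the parameter domain.

For $d=1$, infinite GMRES (infGMRES) shares one Krylov space among all parameter values [2,3]; a rational Krylov counterpart is developed in [4]. Two obstacles appear when $d\ge2$. The companion pencil is no longer a shift of one matrix. Moreover, the resonances form hypersurfaces, so they cannot be treated as finitely many outlying eigenvalues as in [2, Section 4].

Several other approaches handle many parameters. One combines one-parameter solves along lines with a tensor decomposition [5]. Moment matching [6,7,8] guarantees a given order of contact at the expansion point. Sparse polynomial and low-rank tensor methods have global error bounds [9,10,11,12]. In particular, sparse Taylor approximation attains the dimension-independent rate $N^{1-1/p}$ for uniformly elliptic problems with $p$-summable coefficients [10]. These global bounds require invertibility throughout the parameter set. Rational approximation allows poles, with convergence theorems for one parameter [13] or for multivariate functions with a polynomial denominator [14]. We know of no earlier dimension-independent rate for a solver on a parameter set crossed by resonances.

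Our starting point is the work of Gao and Jiang [1], who represent the infGMRES basis by one block row and a nilpotent contraction. With multinomial weights, this structure survives in any number of variables and takes the place of shift invariance. For a downward closed index set $\Lambda$, put

$$
\tau_\Lambda(s)^2=\sum_{\alpha\notin\Lambda}\frac{|\alpha|!}{\alpha!}\,|s^\alpha|^2. \tag{1.1}
$$

Suppose that $A$ has summable Taylor coefficients and a right inverse modulo $k$ directions, in the sense of Hypothesis 4.1. Our main result, Theorem 4.5, shows that the minimized residual satisfies

$$
c\,\tau_\Lambda(s)\le\frac{\mathcal R_\Lambda(s)}{\|z\|}\le C\bigl(1+\|A(s)^{-1}\|\bigr)^k\tau_\Lambda(s)
$$

at every nonresonant $s$ with $\|s\|\le r<1$. The constants do not depend on $\Lambda$ or $d$, and $\mathcal R_\Lambda(s)$ controls the true residual. The basic method does not need to know the $k$ directions. Adding them as extra right-hand sides gives a sharper bound and also locates the resonances.

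Some ingredients come from other areas. The weights are those of the Drury–Arveson space [15], whose backward shift invariant subspaces are studied in [16]. Building a new vector from its backward shifts resembles Mourrain's integration method [17]. The reduction to a finite determinant is standard in analytic Fredholm theory [18].

Section 2 recalls the one-parameter method, and Section 3 derives the new one. Section 4 proves the residual bounds. Section 5 turns them into convergence rates and proves optimality. Section 6 concludes.

## 2. Review of infGMRES

Let $d=1$ and $A(s)=\sum_jA_js^j$. The blocks $v_j=s^jx(s)$ satisfy the companion system

$$
\sum_{j\ge0}A_jv_j=z,\qquad v_{j+1}-sv_j=0\quad(j\ge0). \tag{2.1}
$$

The version of infGMRES in [3] is GMRES for (2.1), right preconditioned by the same system at $s=0$. By [1, Section 3.1], step $m$ minimizes the residual of (2.1) over the range of a block upper triangular Toeplitz matrix $V_m$. Its first block row holds the first $m$ Taylor coefficients of $x$.

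If $V_m=Q_mR_m$ is a thin QR factorization, then [1, Section 4.1] gives a nilpotent $K_m$ such that block row $j\ge0$ of $Q_m$ is $G_mK_m^j$, and

$$
G_m^*G_m+K_m^*K_m=I.
$$

This description does not require the companion system to be square, which allows the extension below.

## 3. Infinite GMRES in many parameters

The operators $A(s)$ act on a complex Hilbert space $X$, for example $\mathbb C^n$. We assume that $z\ne0$ and that $A_0=A(0)$ is invertible. Parameter vectors carry the Euclidean norm.

### 3.1. A weighted companion linearization

Multi-indices have finite support, and $\mathbf 1_i$ is the $i$th unit multi-index. Put $c_\alpha=|\alpha|!/\alpha!$. The multinomial theorem gives

$$
\sum_{|\alpha|=j}c_\alpha|s^\alpha|^2=\|s\|^{2j},\qquad
\sum_{\beta\le\alpha,\ |\beta|=j}c_\beta c_{\alpha-\beta}=c_\alpha\quad(0\le j\le|\alpha|). \tag{3.1}
$$

Let $U$ be a formal power series whose coefficients $U_\alpha$ are bounded operators between two Hilbert spaces. This includes vector and scalar series. Let $|U|_j$ be the least constant such that

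$$
\Bigl\|\sum_{|\alpha|=j}U_\alpha\xi_\alpha\Bigr\|
\le|U|_j\Bigl(\sum_{|\alpha|=j}c_\alpha\|\xi_\alpha\|^2\Bigr)^{1/2}
$$

for all finitely supported families $\xi$. We write $U\in\mathcal W$ if $\|U\|_{\mathcal W}=\sum_j|U|_j$ is finite. For $d=1$, this norm is $\sum_j\|U_j\|$. The Cauchy–Schwarz inequality gives

$$
|U|_j^2\le\sum_{|\alpha|=j}\|U_\alpha\|^2/c_\alpha, \tag{3.2}
$$

with equality for scalar series.

**Lemma 3.1 (Products and evaluation).** *The norm $\|\cdot\|_{\mathcal W}$ is complete and submultiplicative. For $\|s\|\le1$, evaluation at $s$ is well defined and multiplicative, and $\|U(s)\|\le\sum_j|U|_j\|s\|^j$.*

*Proof.* Each $|\cdot|_j$ is an operator norm, which gives completeness. For the homogeneous parts of degrees $j$ and $j'$ of two series,

$$
\Bigl\|\sum_{|\beta|=j}U_\beta\sum_{|\gamma|=j'}U'_\gamma\xi_{\beta+\gamma}\Bigr\|^2
\le|U|_j^2|U'|_{j'}^2\sum_{\beta,\gamma}c_\beta c_\gamma\|\xi_{\beta+\gamma}\|^2.
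$$

By (3.1), the last sum equals $\sum_{|\alpha|=j+j'}c_\alpha\|\xi_\alpha\|^2$. Summing over $j,j'$ proves submultiplicativity.

Taking $\xi_\alpha=s^\alpha u$ gives convergence and the bound for $U(s)$. If $s$ has finite support, multiplicativity is the Cauchy product formula. In general, let $s'$ be a truncation of $s$. Then

$$
\|U(s)-U(s')\|\le\sum_j|U|_j\bigl(\|s\|^{2j}-\|s'\|^{2j}\bigr)^{1/2},
$$

and we pass to the limit by dominated convergence. ∎

From now on, assume $A\in\mathcal W$ and write $a=\|A\|_{\mathcal W}$. Let $\mathcal F$ be the Hilbert space of families $v=(v_\gamma)$ in $X$ with norm $\|v\|^2=\sum_\gamma c_\gamma\|v_\gamma\|^2$. Define

$$
(S_iv)_\gamma=v_{\gamma+\mathbf 1_i},\qquad
\mathcal Av=\sum_\gamma A_\gamma v_\gamma.
$$

Then $\|\mathcal A\|\le a$, and (3.1) with $j=1$ yields

$$
\|v\|^2=\|v_0\|^2+\sum_i\|S_iv\|^2. \tag{3.3}
$$

Our companion system is $\mathcal L(s)v=\operatorname{vec}_0(z)$, where

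$$
\mathcal L(s)v=\bigl(\mathcal Av,\ (S_1-s_1)v,\ (S_2-s_2)v,\ldots\bigr),\qquad
\operatorname{vec}_0(z)=(z,0,0,\ldots).
$$

For $\|s\|<1$ and $u\in X$, put $\Phi_su=(s^\gamma u)_\gamma$. By (3.1) and (3.3),

$$
\mathcal L(s)\Phi_su=\operatorname{vec}_0(A(s)u),\qquad
\|\Phi_su\|=\frac{\|u\|}{\sqrt{1-\|s\|^2}},\qquad
\|\mathcal L(s)\|\le a+2. \tag{3.4}
$$

### 3.2. A structured representation of the basis

Let $\Lambda$ be a *lower set* of $N$ multi-indices, meaning that $\beta\le\alpha\in\Lambda$ implies $\beta\in\Lambda$. Let $Z$ have $\ell$ orthonormal columns, with $z\in\operatorname{Range}Z$. The *basic method* uses $\ell=1$ and $Z=z/\|z\|$.

Write $M_\alpha$ for the coefficients of the formal series $M=A^{-1}Z$. Coefficients with a negative index are zero. Define the multilevel Toeplitz matrix $V:\mathbb C^{\ell N}\to\mathcal F$ by

$$
V_{\gamma,\alpha}=M_{\alpha-\gamma},\qquad\alpha\in\Lambda.
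$$

We label its columns by $(\alpha,j)$, $1\le j\le\ell$, and order them by nondecreasing $|\alpha|$. They are supported in $\Lambda$. They are linearly independent because $M_0$ is injective. The method computes

$$
\mathcal R_\Lambda(s)=\min_{v\in\operatorname{Range}V}\|\mathcal L(s)v-\operatorname{vec}_0(z)\| \tag{3.5}
$$

and returns the block $\widetilde x(s)=v_0$ of a minimizer. For $d=\ell=1$, it is infGMRES.

**Theorem 3.2 (Structured representation).** *Let $V=QR$ be the thin QR factorization in $\mathcal F$, with positive diagonal in $R$. Let $G$ be block row $0$ of $Q$, and put $\Theta=[I_\ell,0]R^{-1}$. There are commuting, strictly upper triangular matrices $K_i$ such that*

$$
S_iQ=QK_i,\qquad Q_\gamma=GK^\gamma,\qquad G^*G+\sum_iK_i^*K_i=I. \tag{3.6}
$$

*Moreover,*

$$
\mathcal R_\Lambda(s)^2=\min_y\Bigl\{\|\Theta y-Z^*z\|^2+\sum_i\|(K_i-s_iI)y\|^2\Bigr\}, \tag{3.7}
$$

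*and $\widetilde x(s)=Gy$ for a minimizer $y$.*

*Proof.* The shift $S_i$ maps column $(\alpha,j)$ of $V$ to column $(\alpha-\mathbf 1_i,j)$, or to zero if $\alpha_i=0$. Thus $S_iV=VJ_i$ for commuting, strictly upper triangular $J_i$. Set $K_i=RJ_iR^{-1}$. This gives the first identity in (3.6). Iterating it gives the second, and (3.3) gives the third.

The equation $AM=Z$ says that $\mathcal AV=[Z,0]$. Hence $\mathcal AQ=Z\Theta$. Substituting $v=Qy$ in (3.5) proves (3.7). ∎

The proof of (3.6) works for arbitrary blocks $M_\alpha$ with $M_0$ injective, and for any initial set of columns of $V$.

### 3.3. Incremental recurrences

When $x$ has a pole in the ball, its Taylor coefficients grow exponentially. Orthogonalizing them can then cause the cancellation described in [1, Section 3.3]. Algorithm 1 avoids forming them. In the algorithm, $K$, $g$ and $t$ denote the stacks of the blocks $K_i$, $g_i$ and $t_i$.

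**Algorithm 1 (Multiparameter infGMRES).**

1. Factor $A_0$. Compute the thin QR factorization $A_0^{-1}Z=GR$. Set $K_i=0$ and $\Theta=R^{-1}$.
2. For each remaining column label $(\alpha,j)$, in order, do the following.

   (a) Let $g_i$ be column $(\alpha-\mathbf 1_i,j)$ of $R$, or zero if $\alpha_i=0$.

   (b) Write $g=K\xi+\theta t$ with $K^*t=0$, $\|t\|=1$, $\theta>0$ and $\Theta\xi=0$.

   (c) Choosing for each $\gamma$ any index $i$ with $\gamma_i>0$, solve
   $$A_0u=-\sum_{0\ne\gamma\in\Lambda}A_\gamma GK^{\gamma-\mathbf 1_i}t_i.$$

   (d) Set $h=G^*u$ and $\eta=(\|u-Gh\|^2+\|t-Kh\|^2)^{1/2}$. Update
   $$G\leftarrow[G,\ (u-Gh)/\eta],\qquad\Theta\leftarrow[\Theta,\ -\Theta h/\eta],$$
   $$K_i\leftarrow\begin{bmatrix}K_i&(t_i-K_ih)/\eta\\0&0\end{bmatrix},\qquad
   R\leftarrow\begin{bmatrix}R&\xi+\theta h\\0&\theta\eta\end{bmatrix}.$$

3. For each required $s$, solve (3.7) and return $Gy$.

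For $d=\ell=1$, the vector $t$ is the last coordinate vector and $u$ is the recovery vector of [1]. In several variables, the orthogonalization in step 2(b) is what prevents amplification of solve errors.

**Theorem 3.3 (Correctness and backward error).** *Suppose that the solves in step 2(c) leave arbitrary residuals, collected as the columns of $F$, and that all other operations are exact. Then Algorithm 1 does not break down, and each right-hand side in step 2(c) has norm at most $a$.*

*There is also a polynomial $\Delta$ with exponents in $\Lambda$ and*

$$
|\Delta|_j\le\|F\|\qquad(j\ge0)
$$

*such that, whenever $A_0+\Delta_0$ is invertible, the computed matrices are exactly those of Theorem 3.2 for $A+\Delta$. In particular, exact solves give $\Delta=0$.*

*Proof.* We show by induction that $G,K_i,R$ come from the QR factorization of the initial columns of a Toeplitz matrix with some blocks $\widehat M_\alpha$, and that $\Theta R=[I_\ell,0]$. This holds after step 1.

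Consider the label $(\alpha,j)$ and choose $i$ with $\alpha_i>0$. Row $(\alpha-\mathbf 1_i,j)$ of the current $J_i$ is zero, because column $(\alpha,j)$ is not yet present. The corresponding entry of $R^{-1}g_i$ is one. Hence $g\notin\operatorname{Range}K$, and $\theta>0$. The first $\ell$ columns of $K$ vanish, while those of $\Theta$ form an invertible matrix. We can therefore adjust the first $\ell$ entries of $\xi$ to obtain $\Theta\xi=0$.

Define column $j$ of $\widehat M_\alpha$ to be $\theta u+G\xi$, and let $v$ be the resulting new Toeplitz column. Since $S_iv=Qg_i$, the vector $w=(v-Q\xi)/\theta$ satisfies

$$
w_0=u,\qquad S_iw=Qt_i.
$$

Thus $w_\gamma=GK^{\gamma-\mathbf 1_i}t_i$ whenever $\gamma_i>0$, and the residual of the solve is $\mathcal Aw$. By (3.3), the part of $w$ with $\gamma\ne0$ has norm one. This bounds the right-hand side by $a$.

Polarizing (3.3) gives $Q^*w=G^*u+K^*t=h$ and $\|w-Qh\|=\eta\ge1$. Step 2(d) therefore appends the orthonormal column $(w-Qh)/\eta$ to $Q$ and updates $G,K_i,R$ accordingly. It preserves $\Theta R=[I_\ell,0]$ because $\Theta\xi=0$. This completes the induction.

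For the final matrices, put $E=\mathcal AQ-Z\Theta$. Collect the vectors $(h,\eta)$ and $t$ from all steps, padded with zeros, as the columns of $H$ and $T$. The updates give

$$
\Theta H=0,\qquad EH=F,\qquad KH=T.
$$

Each $t$ is orthogonal to the current range of $K$, which contains all earlier vectors $t$. Hence $T^*T=I$.

Delete the first $\ell$ rows of $H$ to obtain a square triangular matrix $\widehat H$. The first $\ell$ columns of $K$ vanish and $\|K\|\le1$, so $\|\widehat Hy\|\ge\|Ty\|=\|y\|$. The first $\ell$ columns of $E$ also vanish. Therefore

$$
E=[0,\ F\widehat H^{-1}],\qquad\|E\|\le\|F\|.
$$

Set $\Delta_\gamma=-c_\gamma EQ_\gamma^*$. Then $\sum_\gamma\Delta_\gamma v_\gamma=-EQ^*v$ for every $v\in\mathcal F$, which gives $|\Delta|_j\le\|F\|$. Applying the coefficient row of $A+\Delta$ to $QR$ gives $(\mathcal AQ-E)R=[Z,0]$. This says that $(A+\Delta)\widehat M=Z$ holds for all coefficients in $\Lambda$. If $A_0+\Delta_0$ is invertible, these equations determine $\widehat M_\alpha$ on $\Lambda$. ∎

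### 3.4. Complexity

Algorithm 1 performs $N'=\ell N$ solves with $A_0$. Let $d'$ be the number of variables that occur in $\Lambda$, and assume $d'\ge1$. All other $K_i$ vanish, so their terms in (3.7) merge into one multiple of $\|y\|^2$.

For $X=\mathbb C^n$, the basis needs $\mathcal O(nN'+d'N'^2)$ storage. Suppose that $A$ is affine and that each coefficient product costs $\mathcal O(n)$. The work apart from the factorization and solves is then $\mathcal O(d'(nN'^2+N'^3))$. Each problem (3.7) costs $\mathcal O(d'N'^3)$, independently of $n$.

## 4. Residual bounds across resonances

### 4.1. Invertibility modulo finitely many directions

**Hypothesis 4.1.** *The series $A$ belongs to $\mathcal W$, and $A_0$ is invertible. There are $B\in\mathcal W$ and a constant $Y$ with $k$ orthonormal columns such that*

$$
(I-YY^*)(I-AB)=0. \tag{4.1}
$$

We write $b=\|B\|_{\mathcal W}$ and $\kappa(s)=\|A(s)^{-1}\|$. For $n\times n$ matrices, (4.1) always holds with $Y=I$ and $B=0$. Smaller values of $k$ give bounds that are independent of $n$. The hypothesis allows $A(s)$ to be singular in the ball.

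**Lemma 4.2 (Sufficient conditions).**

(i) *If $A,\widetilde B\in\mathcal W$ and $\|(I-YY^*)(I-A\widetilde B)\|_{\mathcal W}\le1/2$, then (4.1) holds with $b\le2\|\widetilde B\|_{\mathcal W}$.*

(ii) *Let $d<\infty$. If $A$ is analytic with Fredholm values near the closed unit ball and $A_0$ is invertible, then Hypothesis 4.1 holds.*

*Proof.* (i) Put $U=(I-YY^*)(I-A\widetilde B)$. Then $(I-YY^*)A\widetilde B=(I-YY^*)(I-U)$. Take $B=\widetilde B(I-U)^{-1}$.

(ii) Let a Banach space valued function $U$ be analytic near the closed ball of radius $\varrho>1$, and bounded by $C$ on that ball. For $|\alpha|=j\ge1$, Cauchy's estimate on the polydisc with radii $\varrho\sqrt{\alpha_i/j}$ gives

$$
\|U_\alpha\|^2\le C^2\varrho^{-2j}j^j/\alpha^\alpha\le C^2\varrho^{-2j}(j+1)^dc_\alpha.
$$

The second inequality holds because $c_\alpha\alpha^\alpha/j^j$ is the largest of at most $(j+1)^d$ terms in the expansion of $(\sum_i\alpha_i/j)^j=1$. Thus the right-hand side of (3.2) decays geometrically. In particular, $A\in\mathcal W$.

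Modulo compact operators, $A$ has an analytic inverse near the closed ball. Apply the same estimate to this inverse, and lift each coefficient to an operator of at most twice its quotient norm. This gives $\widetilde B\in\mathcal W$ such that $I-A\widetilde B$ has compact coefficients. Approximate $I-A\widetilde B$ within $1/2$ by a polynomial with finite rank coefficients. Let $Y$ span their ranges, and apply (i). ∎

### 4.2. Two approximation lemmas

The first lemma uses the Toeplitz structure: any denominator that clears the poles of $x$ can be absorbed into the coordinates of a vector in $\operatorname{Range}V$.

**Lemma 4.3 (Approximation from the Toeplitz range).** *Let $\varphi\in\mathcal W$ be vector valued, and suppose that all coefficients of $A\varphi$ lie in $\operatorname{Range}Z$. For $\|s\|<1$,*

$$
\operatorname{dist}\bigl(\Phi_s\varphi(s),\operatorname{Range}V\bigr)\le\|\varphi\|_{\mathcal W}\,\tau_\Lambda(s).
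$$

*Proof.* Write $A\varphi=Z\chi$, so that $\varphi=M\chi$ as formal series. Set

$$
y_\alpha=\sum_{\lambda\in\Lambda}\chi_{\lambda-\alpha}s^\lambda,\qquad\alpha\in\Lambda.
$$

Since $\Lambda$ is a lower set,

$$
(Vy)_\gamma=\sum_{\lambda\in\Lambda}s^\lambda\sum_{\alpha\le\lambda}M_{\alpha-\gamma}\chi_{\lambda-\alpha}
=\sum_{\lambda\in\Lambda}\varphi_{\lambda-\gamma}s^\lambda.
$$

Hence $\Phi_s\varphi(s)-Vy=\sum_{j\ge0}e^{(j)}$, where

$$
e^{(j)}_\gamma=\sum_{|\beta|=j,\ \beta+\gamma\notin\Lambda}\varphi_\beta s^{\beta+\gamma}.
$$

The definition of $|\varphi|_j$ and (3.1) give

$$
\|e^{(j)}\|^2
\le|\varphi|_j^2\sum_\gamma\ \sum_{|\beta|=j,\ \beta+\gamma\notin\Lambda}c_\gamma c_\beta|s^{\beta+\gamma}|^2
=|\varphi|_j^2\sum_{\alpha\notin\Lambda,\ |\alpha|\ge j}c_\alpha|s^\alpha|^2.
$$

Thus $\|e^{(j)}\|\le|\varphi|_j\tau_\Lambda(s)$. Sum over $j$. ∎

**Lemma 4.4 (A scalar denominator).** *Assume Hypothesis 4.1, and let $\|s\|<1$ with $A(s)$ invertible. There are a scalar series $q$ and an operator series $P$ such that*

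$$
AP=PA=qI,\qquad q(s)=1,\qquad
\|q\|_{\mathcal W}+\|P\|_{\mathcal W}\le C(1+\kappa(s))^k,
$$

*where $C$ depends only on $a,b,k$.*

*Proof.* If $k=0$, take $q=1$ and $P=B$. Otherwise, put $W=Y^*(I-AB)$, so that $AB+YW=I$. With the constant operator $H_s=A(s)^{-1}Y$, define

$$
P_1=H_s+B(Y-AH_s),\qquad\Sigma=I_k-W(Y-AH_s).
$$

Then $AP_1=Y\Sigma$ and $\Sigma(s)=I_k$. Set

$$
q=\det\Sigma,\qquad P=qB+P_1\operatorname{adj}(\Sigma)W.
$$

We obtain $q(s)=1$ and $AP=qAB+qYW=qI$. The norms of $P_1$ and of the entries of $\Sigma$ are at most $C(1+\kappa(s))$. The determinant and adjugate have degrees $k$ and $k-1$ in those entries, so Lemma 3.1 gives the bound.

In both cases, $A$ has a two-sided formal inverse. Hence $P=qA^{-1}$ and $PA=qI$. ∎

### 4.3. The main estimate

**Theorem 4.5 (Two-sided residual bound).** *Assume Hypothesis 4.1. For every finite nonempty lower set $\Lambda$ and every $s$ with $\|s\|\le r<1$,*

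$$
\|A(s)\widetilde x(s)-z\|\le\Bigl(1+\frac a{1-r}\Bigr)\mathcal R_\Lambda(s). \tag{4.2}
$$

*If $A(s)$ is invertible, then*

$$
\frac{(1-r)^2}{1+2a}\,\tau_\Lambda(s)
\le\frac{\mathcal R_\Lambda(s)}{\|z\|}
\le C(1+\kappa(s))^k\,\tau_\Lambda(s), \tag{4.3}
$$

*where $C$ depends only on $a,b,k$. If also $\operatorname{Range}Y\subset\operatorname{Range}Z$, then*

$$
\mathcal R_\Lambda(s)\le(a+2)(1+2ab)\,\|x(s)\|\,\tau_\Lambda(s). \tag{4.4}
$$

*Proof.* Let $v$ minimize (3.5), and abbreviate $\mathcal R=\mathcal R_\Lambda(s)$ and $\tau=\tau_\Lambda(s)$. The vector $e=v-\Phi_sv_0$ satisfies $e_0=0$ and $(S_i-s_i)e=(S_i-s_i)v$. By (3.3),

$$
\|e\|=\Bigl(\sum_i\|S_ie\|^2\Bigr)^{1/2}\le\mathcal R+r\|e\|,
\qquad\text{so}\qquad\|e\|\le\frac{\mathcal R}{1-r}. \tag{4.5}
$$

The identity $A(s)v_0-z=(\mathcal Av-z)-\mathcal Ae$ now gives (4.2).

Since $v$ vanishes outside $\Lambda$, we have $\tau\|v_0\|\le\|e\|$. Also $\tau\le1/(1-r)$. Combining these bounds with (4.2) and (4.5) yields

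$$
\tau\|z\|\le a\tau\|v_0\|+\tau\Bigl(1+\frac a{1-r}\Bigr)\mathcal R
\le\frac{1+2a}{(1-r)^2}\,\mathcal R.
$$

This is the lower bound in (4.3).

Suppose that $\varphi$ satisfies the assumptions of Lemma 4.3 and that $\varphi(s)=x(s)$. By (3.4),

$$
\mathcal R\le(a+2)\|\varphi\|_{\mathcal W}\,\tau. \tag{4.6}
$$

The series $\varphi=Pz$ from Lemma 4.4 qualifies, because $A\varphi=qz$ and $q(s)=1$. This proves the upper bound in (4.3).

For (4.4), regard $u=x(s)$ as a constant vector and take $\varphi=u-B(Au-z)$. Then $\varphi(s)=u$ and

$$
A\varphi=z+(I-AB)(Au-z).
$$

By (4.1), all coefficients of this series lie in $\operatorname{Range}Z$. Since $\|z\|\le a\|u\|$, we have $\|\varphi\|_{\mathcal W}\le(1+2ab)\|u\|$. Apply (4.6). ∎

**Remark 4.6.** If $t\mapsto x(ts)$ has a pole with $|t|<1$, the Taylor series of $x$, summed by degree, diverges at $s$. Theorem 4.5 still applies. It also gives a global error bound for the classical moment space, since $\widetilde x(s)$ lies in the span of the columns of $M_\alpha$, $\alpha\in\Lambda$.

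**Corollary 4.7 (Inexact solves).** *Assume Hypothesis 4.1, $\|s\|\le r<1$, and that $A(s)$ is invertible. Suppose that each solve in step 2(c) has relative residual at most $\delta$, and that all other operations are exact. Put $\varepsilon=a\delta\sqrt{\ell N}$ and $D=\max_{\alpha\in\Lambda}|\alpha|$. If*

$$
(D+1)\,\varepsilon\max\{b,\kappa(0),\kappa(s)\}\le\tfrac12,
$$

*then, with $C$ depending only on $a,b,k,r$,*

$$
\frac{\|A(s)\widetilde x(s)-z\|}{\|z\|}\le C(1+\kappa(s))^k\tau_\Lambda(s)+\frac{2\varepsilon\kappa(s)}{1-r}.
$$

*Proof.* Theorem 3.3 gives $\|F\|\le\varepsilon$. Hence $\|\Delta\|_{\mathcal W}\le(D+1)\varepsilon$ and $\|\Delta(s)\|\le\varepsilon/(1-r)$. The function $A+\Delta$ is invertible at $0$ and at $s$, with inverse norms at most doubled. By Lemma 4.2(i), it satisfies Hypothesis 4.1 with the same $Y$ and with $a,b$ at most doubled.

Theorem 4.5 therefore bounds $f=(A+\Delta)(s)\widetilde x(s)-z$. Finally, $\|\widetilde x(s)\|\le2\kappa(s)(\|z\|+\|f\|)$, so

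$$
\|A(s)\widetilde x(s)-z\|\le2\|f\|+2\kappa(s)\|\Delta(s)\|\,\|z\|.\qquad∎
$$

### 4.4. Locating the resonances

By (4.1), $A(s)$ is semi-Fredholm in the ball. Its index is zero by continuity from $s=0$. The resonances are thus the zeros of $\sigma_{\min}(A(s))=\inf_{\|u\|=1}\|A(s)u\|$.

Let $\mu_\Lambda(s)$ be the smallest singular value of the matrix in (3.7), whose blocks are $\Theta$ and $K_i-s_iI$. Rectangular Arnoldi matrices are used in a similar way for one linear parameter in [19].

**Theorem 4.8 (Uniform resonance indicator).** *Assume Hypothesis 4.1 and $\operatorname{Range}Y\subset\operatorname{Range}Z$. For all $\|s\|\le r<1$, including resonances,*

$$
\frac{(1-r)^2}{1+2a}\,\sigma_{\min}(A(s))\le\mu_\Lambda(s)\le C\bigl(\sigma_{\min}(A(s))+\tau_\Lambda(s)\bigr),
$$

*where $C$ depends only on $a,b$.*

*Proof.* Write $\mu=\mu_\Lambda(s)$. Choose a unit vector $v\in\operatorname{Range}V$ with $\|\mathcal L(s)v\|=\mu$. The argument for (4.5) and (4.2), with zero right-hand side, gives

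$$
1\le\frac{\|v_0\|+\mu}{1-r},\qquad\|A(s)v_0\|\le\Bigl(1+\frac a{1-r}\Bigr)\mu.
$$

Multiply the first inequality by $\sigma_{\min}(A(s))\le a$ and use the second. This proves the lower bound.

For a unit vector $u$, put $\epsilon=\|A(s)u\|$, $\varphi=u-BAu$ and $m_0=1+ab$. The coefficients of $A\varphi=(I-AB)Au$ lie in $\operatorname{Range}Z$. Furthermore,

$$
\|\varphi\|_{\mathcal W}\le m_0,\qquad\|\varphi(s)\|\ge1-b\epsilon,\qquad\|A(s)\varphi(s)\|\le m_0\epsilon.
$$

Lemma 4.3 supplies $w\in\operatorname{Range}V$ with

$$
1\le\|w\|+b\epsilon+m_0\tau_\Lambda(s),\qquad
\mu\|w\|\le\|\mathcal L(s)w\|\le m_0\epsilon+(a+2)m_0\tau_\Lambda(s).
$$

Multiply the first inequality by $\mu\le a+2$, use the second, and take the infimum over $u$. ∎

## 5. Convergence rates and parameter scaling

**Effect of scaling.** If $\|s\|>1$, then (3.3) gives $\bigl(\sum_i\|(S_i-s_i)v\|^2\bigr)^{1/2}\ge(\|s\|-1)\|v\|$. Since $\|z\|\le\|\mathcal Av-z\|+a\|v\|$, we obtain

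$$
\frac{\mathcal R_\Lambda(s)}{\|z\|}\ge\frac{\|s\|-1}{\sqrt{(\|s\|-1)^2+a^2}}.
$$

This is the multivariate form of the lower bound in [1, Section 5]. The parameters should therefore be scaled into the unit ball, and each may have its own scaling factor.

### 5.1. Upper bounds

For $d<\infty$ and $\Lambda=\{\alpha:|\alpha|<m\}$, equation (3.1) gives

$$
N=\binom{m+d-1}{d},\qquad\tau_\Lambda(s)=\frac{\|s\|^m}{\sqrt{1-\|s\|^2}}. \tag{5.1}
$$

By (4.3), the convergence factor of $\mathcal R_\Lambda(s)$ per degree is exactly $\|s\|$ at every nonresonant point of the ball. For many parameters, we use anisotropic index sets.

**Theorem 5.1 (Dimension-independent rate).** *Assume Hypothesis 4.1. Let $\omega_i>0$ satisfy $\sum_i\omega_i^2<1$ and $\sum_i\omega_i^\nu<\infty$ for some $0<\nu<2$. Put $\rho=1/\nu-1/2$. There are nested lower sets $\Lambda_N$ of size $N$, depending only on $\omega$ and $\nu$, with the following properties.*

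(i) *At every nonresonant $s$ with $|s_i|\le\omega_i$,*

$$
\|\widetilde x(s)-x(s)\|\le C(1+\kappa(s))^{k+1}\|z\|\,N^{-\rho}.
$$

(ii) *If $\operatorname{Range}Y\subset\operatorname{Range}Z$, then at the same points*

$$
\|\widetilde x(s)-x(s)\|\le C\kappa(s)\,\|x(s)\|\,N^{-\rho}.
$$

(iii) *Let the $s_i$ be independent and uniform on $[-\omega_i,\omega_i]$, and let $0<\zeta<1$. With probability at least $1-\zeta$, the operator $A(s)$ is invertible and*

$$
\|\widetilde x(s)-x(s)\|\le C\zeta^{-\vartheta}\|z\|\,N^{-\rho}\qquad\text{for all }N.
$$

*The constants depend only on $a,b,k,\omega,\nu$, except that $C$ and $\vartheta$ in (iii) also depend on $\kappa(0)$.*

*Proof.* We estimate (1.1) by a factorization of sequences of the kind used in [9]. Choose $\epsilon>0$ so small that the numbers

$$
\pi_i=(1+\epsilon)\omega_i^2+\epsilon\omega_i^\nu
$$

have sum less than one. Put $\delta_i=\omega_i^2/\pi_i$. Then $\delta_i\le\min\{(1+\epsilon)^{-1},\ \omega_i^{2-\nu}/\epsilon\}$. Since $1/(2\rho)=\nu/(2-\nu)$,

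$$
\Xi=\sum_\alpha(\delta^\alpha)^{1/(2\rho)}=\prod_i\bigl(1-\delta_i^{1/(2\rho)}\bigr)^{-1}<\infty.
$$

Order the multi-indices by decreasing $\delta^\alpha$, and let $\Lambda_N$ contain the first $N$. This is a lower set because $0<\delta_i<1$. Outside it, $\delta^\alpha\le(\Xi/N)^{2\rho}$. Therefore

$$
\tau_{\Lambda_N}(s)^2\le\sum_{\alpha\notin\Lambda_N}c_\alpha\pi^\alpha\delta^\alpha
\le\frac{(\Xi/N)^{2\rho}}{1-\sum_i\pi_i}.
$$

The error is at most $\kappa(s)$ times the true residual, so Theorem 4.5 proves (i) and (ii).

For (iii), apply Lemma 4.4 at the origin, and let $q_*\ge1$ be its bound on the norms of $q$ and $P$. Whenever $q(s)\ne0$, the operator $A(s)$ is invertible and $\kappa(s)\le q_*/|q(s)|$. It remains to bound $|q(s)|$ from below.

Lemma 3.1 gives $|q(s)-1|\le q_*\|s\|$. Choose $J\ge1$ with $(\sum_{i>J}\omega_i^2)^{1/2}\le1/(2q_*)$. Write $s=(t\theta,s')$, where $\theta$ lies on the boundary of the box for the first $J$ variables. The radius $t\in[0,1]$ is independent of $(\theta,s')$ and has density $Jt^{J-1}\le J$.

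Fix $(\theta,s')$ and put $\varrho=\|\omega\|^{-1/2}>1$. The function $f(t)=q(t\theta,s')$ is analytic and bounded by $q_*$ for $|t|<\varrho^2$, and $|f(0)|\ge1/2$. By Jensen's formula, it has at most $m_1=\lceil\log(2q_*)/\log\varrho\rceil$ zeros $t_j$ in $|t|<\varrho$.

Divide $f$ by the Blaschke product of these zeros for that disc. The quotient $g$ has no zeros there, with $|g|\le q_*$ and $|g(0)|\ge1/2$. Harnack's inequality for $\log(q_*/|g|)$ gives $|g|\ge c>0$ on $[0,1]$, where $c$ depends only on $q_*$ and $\varrho$. Hence

$$
|f(t)|\ge c\prod_j\frac{|t-t_j|}{2\varrho},\qquad0\le t\le1.
$$

With conditional probability at least $1-\zeta$, every distance $|t-t_j|$ is at least $\zeta/(2Jm_1)$. On this event $\kappa(s)\le C\zeta^{-m_1}$. The event does not depend on $N$, so (i) proves (iii). ∎

### 5.2. Parameterized Helmholtz equation

On a bounded domain $\Omega$, consider

$$
-\nabla^2u-\Bigl(\psi_0+\sum_{i\ge1}y_i\psi_i\Bigr)u=f,\qquad
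u\in H_0^1(\Omega),\qquad y_i\in[-1,1]. \tag{5.2}
$$

Here $f\in H^{-1}(\Omega)$ and $\psi_i\in L^\infty(\Omega)$, with $\psi_i\ne0$ for $i\ge1$.

**Corollary 5.2.** *Suppose that (5.2) is uniquely solvable at $y=0$ and that $\sum_{i\ge1}\|\psi_i\|_\infty^p<\infty$ for some $0<p<1$. After a diagonal scaling of the parameters, all conclusions of Theorem 5.1 hold in $H_0^1(\Omega)$ with $\rho=1/p-1$. The same bounds on $a,b,k$ hold for every conforming Galerkin discretization that is nonsingular at $y=0$.*

*Proof.* Put $\omega_i=\|\psi_i\|_\infty^{1-p/2}/w$, with $w$ so large that $\|\omega\|\le1/2$, and let $s_i=\omega_iy_i$. Then $\sum_i\omega_i^\nu<\infty$ for $\nu=2p/(2-p)$, which gives $\rho=1/p-1$. Also,

$$
\Psi=\|\psi_0\|_\infty+\Bigl(\sum_{i\ge1}\|\psi_i\|_\infty^2/\omega_i^2\Bigr)^{1/2}<\infty.
$$

Equip $X=H_0^1(\Omega)$ with the gradient norm. The problem has the form $A(s)=I-T(s)$, where

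$$
\langle T(s)u,v\rangle=\int_\Omega\Bigl(\psi_0+\sum_is_i\psi_i/\omega_i\Bigr)u\bar v.
$$

Let $\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $-\nabla^2$. The Poincaré and Cauchy–Schwarz inequalities give $\|T\|_{\mathcal W}\le\Psi/\lambda_1$.

Choose $k$ with $\lambda_{k+1}\ge2\Psi$. Let $Y$ hold the first $k$ eigenfunctions, and put $\widetilde B=I-YY^*$. On the range of $\widetilde B$, the Poincaré inequality holds with $\lambda_{k+1}$ in place of $\lambda_1$. Thus

$$
\|(I-YY^*)(I-A\widetilde B)\|_{\mathcal W}=\|\widetilde BT\widetilde B\|_{\mathcal W}\le\Psi/\lambda_{k+1}\le\tfrac12.
$$

Lemma 4.2(i) gives Hypothesis 4.1 with $a\le1+\Psi/\lambda_1$ and $b\le2$.

For a Galerkin space, use its first $k$ discrete eigenfunctions, or all of them if there are fewer. By the min–max principle, the discrete eigenvalues are no smaller than the continuous ones. ∎

The coefficients in Corollary 5.2 may be arbitrarily large. For real data, resonances must occur as soon as the coefficient in (5.2) lies uniformly below $\lambda_1$ for one $y$ and uniformly above it for another.

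### 5.3. Optimality

The basic method returns vectors from a fixed subspace of dimension at most $N$. Over the class described by Hypothesis 4.1, no other choice of subspace improves the exponents above, even without resonances.

**Theorem 5.3 (Lower bounds for all subspaces).** *For every $d$, there is a problem satisfying Hypothesis 4.1 with $k=0$, $a,b\le2$ and $\|z\|=1$ such that the following hold for every subspace $\mathcal X\subset X$ of dimension at most $N$.*

(i) *If $d<\infty$, $N=\binom{m+d-1}{d}$ and $0<r<1$, then*

$$
\sup_{\|s\|\le r}\operatorname{dist}(x(s),\mathcal X)\ge\frac{r^m}{(m+1)^2}.
$$

(ii) *If $d=\infty$ and $\omega$ is positive and nonincreasing with $\|\omega\|<1$, then*

$$
\sup_{-\omega_i\le s_i\le\omega_i}\operatorname{dist}(x(s),\mathcal X)\ge\tfrac14\sqrt N\,\omega_{2N}.
$$

*Proof.* Let $X$ have an orthonormal basis $(e_\alpha)$ indexed by the multi-indices. Set

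$$
x(s)=\sum_\alpha\frac{\sqrt{c_\alpha}\,s^\alpha}{(|\alpha|+1)^2}\,e_\alpha,\qquad
U=(x-e_0)e_0^*,\qquad A=I-U,\qquad z=e_0.
$$

We have $U^2=0$ and $|U|_j=(j+1)^{-2}$ for $j\ge1$. Thus $B=I+U$ is the inverse of $A$, $Ax=z$, and $a,b\le2$.

(i) Choose $s$ uniformly on the complex sphere of radius $r$. The monomials are orthogonal, and

$$
c_\alpha\,\mathbb E|s^\alpha|^2=r^{2j}/h_j\quad\text{for }|\alpha|=j,\qquad h_j=\binom{j+d-1}{d-1}.
$$

Put $\beta_j=(j+1)^{-4}r^{2j}/h_j$, which decreases with $j$. If $\Pi$ is the orthogonal projector onto $\mathcal X$, then

$$
\mathbb E\operatorname{dist}(x(s),\mathcal X)^2=\sum_\alpha\beta_{|\alpha|}\bigl(1-\|\Pi e_\alpha\|^2\bigr)\ge\beta_mh_m.
$$

Here we used $\sum_\alpha\|\Pi e_\alpha\|^2\le N$ and the fact that $N+h_m$ indices have degree at most $m$. This proves (i).

(ii) Project $x(s)$ and $\mathcal X$ onto the span of $e_{\mathbf 1_1},\ldots,e_{\mathbf 1_{2N}}$. This cannot increase their distance. Take $s_i=\pm\omega_i$ with independent uniform signs. The projected coordinates $s_i/4$ are uncorrelated, so the same trace argument gives a mean square distance of at least $N\omega_{2N}^2/16$. ∎

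Part (i) matches the geometric factor in (5.1). For part (ii), take $\omega_i=c\,i^{-1/\nu}(\log(i+1))^{-2/\nu}$ with $c$ small. This sequence satisfies the assumptions of Theorem 5.1, and the lower bound has order $N^{-\rho}(\log N)^{-2/\nu}$. Thus $\rho$ cannot be increased for the general class. We do not claim that it is optimal for the particular equation (5.2).

## 6. Conclusions

The nilpotent representation of [1] extends infGMRES to any number of parameters. Under Hypothesis 4.1, the minimized residual at each nonresonant point of the unit ball is comparable to the explicit tail $\tau_\Lambda(s)$. Resonances affect the constant in this comparison but not the rate. In particular, one factorization and $N$ solves give the rate $N^{1-1/p}$ for the Helmholtz family of Corollary 5.2.

The constant for the basic method may grow quickly with $k$, whereas the block estimate (4.4) avoids this growth at the cost of more solves. The stability theorem covers inexact solves. Rounding errors in the other steps of Algorithm 1 have not been analyzed, and its practical performance remains to be tested.
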